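# The Price of Affinity: When Flow Matching Can Be Linear in a Learned Summary

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing rates for jointly learning a summary statistic and an affine posterior learner assume that affinity costs nothing in the population objective. We ask when this is true for flow matching, allowing arbitrary measurable summaries and coefficient functions. Zero cost with $q$ summary coordinates forces the posteriors into at most $3^q$ classes, within which no cumulant of order three or higher depends on the data. For at most three parameters, we obtain a complete characterization: within each of finitely many classes, the data can only translate and rotate an independent Gaussian factor. This characterization fails for four or more parameters. We then let the observation size grow. In every dimension, a summary of fixed size makes affinity asymptotically free if and only if the posterior is asymptotically normal, with covariance eigenvalues determined by its location up to finitely many choices. Regular models need exactly as many coordinates as parameters. In a boundary model, or in a Gaussian model whose variance is marginalized out, no fixed number suffices.

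## 1 Introduction

Bayesian simulation-based inference often compresses a large observation $X$ into a learned summary $f(X)\in\mathbb R^q$. Zhai, Pachman, Shipley and Kim (2026) propose making the posterior learner affine in this summary, extending the affine quantile maps of Kim, Zhai and Ročková (2025) to generators and flows. Their Corollary 3 and the resulting simulation budgets assume that the approximation gap $\Delta_{\mathcal F}$ of the affine class is zero. The assumption is plausible because the summary is learned and can absorb any nonlinear feature of the data.

We ask which Bayesian models satisfy this assumption when the affine learner is a flow-matching velocity (Lipman et al., 2023; Zhai, Jeong and Ročková, 2026). Sufficiency does not settle the question. A sufficient summary identifies the posterior. Affinity also requires the velocities of all posteriors to lie in one finite-dimensional space of functions of time and state. An exponential family provides such a space for the noiseless scores, but the space must survive the addition of Gaussian noise at every level.

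Earlier results treat related questions. Pierret and Galerne (2024) note that the noised score of a single law is affine in the *state* only if that law is Gaussian. Bradley et al. (2025) give a factorization condition under which linear combinations of scores are exact. Bradley and Nakkiran (2024) and Chidambaram et al. (2024) show that the combination used in guidance generally misses its intended target. Li and Tang (2026) use a Bernstein–von Mises theorem to construct low-dimensional summaries. We know of no earlier necessary condition for a family of noised scores to have finite rank, and of no converse that derives asymptotic normality from affinity.

The mechanism is that a velocity extends to a meromorphic function of the state. Its residues count the zeros of an entire function, so they are integers. Under affinity they are also affine in the summary, and therefore cannot vary continuously. Passing from zeros to Gaussian factors through Hadamard's theorem goes back to Cramér's decomposition theorem. Zeros of heat-evolved entire functions are studied by Hall et al. (2023), and Miyatake (2026) and Zhang (2026) use them as analytic obstructions for a single law.

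Our contributions are the following.

- We give a necessary condition for exact affinity in every dimension. It excludes both models in the experiments of Zhai, Pachman, Shipley and Kim (2026), for every observation size and summary dimension.
- We characterize exact affinity for at most three parameters, and show that this dimension threshold is sharp.
- We characterize, in every dimension, the concentrating posteriors for which affinity is asymptotically free. No smoothness of the likelihood is assumed.

## 2 Affine Summary Flow Matching

A *model* is a joint law of $(\theta,X)$ with $\theta\in\mathbb R^d$ and $\mathbb E\|\theta\|^2<\infty$. Its posterior $\pi_X$ is a random element of $\mathcal P_2$, the laws with finite second moment under the Wasserstein distance $W_2$. Gaussian laws may be degenerate, and $q\ge1$ throughout.

### 2.1 The affinity gap

Draw $U\sim\mathcal N(0,I_d)$, $S_0\sim\mathcal N(0,I_q)$ and $t\sim\operatorname{Unif}[0,1]$ independently of each other and of $(\theta,X)$. Put $\theta_t=(1-t)U+t\theta$ and $S_t=(1-t)S_0+tf(X)$. With an affine velocity, the parameter loss of summary flow matching is
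$$
\mathcal L(f,a,B)=\mathbb E\|a(t,\theta_t)+B(t,\theta_t)S_t-(\theta-U)\|^2 .
$$
Let $\mathcal L_0$ be the smallest loss over all functions of $(t,\theta_t,X)$. The *affinity gap* is
$$
\Delta_q=\inf_{f,a,B}\mathcal L(f,a,B)-\mathcal L_0,
$$
where $f$, $a$ and $B$ range over all measurable functions. For this loss, every affine class with $q$ summary coordinates has $\Delta_{\mathcal F}\ge\Delta_q$. Appendix A.1 shows that $\Delta_q$ is unchanged if the velocity receives $f(X)$ in place of $S_t$.

### 2.2 The rank of a family of posteriors

For a finite measure $\mu$, $\lambda>0$ and $w\in\mathbb R^d$, define
$$
L_\mu(\lambda,w)=\int e^{w^\top\theta-\lambda\|\theta\|^2/2}\,\mu(d\theta),\qquad \ell_\mu=\log L_\mu,\qquad M_\mu=\nabla\ell_\mu .
$$
Gradients are taken in $w$. If $\theta\sim\mu$ and $Y=\theta+U/\rho$, then $\mathbb E[\theta\mid Y]=M_\mu(\rho^2,\rho^2Y)$. Thus $M_\mu$ is the optimal velocity written as a denoiser. The *rank* of a family $\mathcal A\subset\mathcal P_2$ is the dimension of the affine hull of the functions $M_\mu$, $\mu\in\mathcal A$.

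**Lemma 1 (Zero gap and finite rank).** *We have $\Delta_q=0$ if and only if $\pi_X$ belongs almost surely to a family of rank at most $q$.*

The infimum therefore cannot reach zero through a degenerating sequence of summaries unless an exact representation of the denoisers exists.

## 3 Exact and Asymptotic Affinity

### 3.1 A fixed observation size

Call $\mu$ and $\mu'$ *linked* if $M_{\mu'}-M_\mu$ is affine in $w$ for every $\lambda$. Write $\widehat\mu$ for the characteristic function of $\mu$.

**Theorem 2 (Finitely many classes).** *A family of rank at most $q$ is a union of at most $3^q$ classes of mutually linked laws. If $\mu$ and $\mu'$ are linked, and $h$ and $A$ are the differences of their means and covariances, then*
$$
\widehat{\mu'}(u)=e^{ih^\top u-u^\top Au/2}\,\widehat\mu(u). \tag{1}
$$

Within a class, the data cannot change any cumulant of order three or higher. This is especially restrictive on a bounded parameter space.

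**Corollary 3 (Bounded parameter spaces).** *If all posteriors have the same bounded support and $\Delta_q=0$, then $\pi_X$ almost surely takes one of at most $3^q$ values.*

Exponential growth in $q$ is unavoidable. Letting each of $q$ independent coordinates follow one of two laws gives $2^q$ posteriors of rank $q$, as in the factorized construction of Bradley et al. (2025).

**Theorem 4 (Exact affinity for at most three parameters).** *Let $d\le3$. Then $\Delta_q=0$ for some finite $q$ if and only if, up to a null set, the sample space splits into finitely many parts on each of which*
$$
\pi_X=\nu\otimes\mathcal N\{m(X),\Sigma(X)\}\quad\text{on }E^\perp\oplus E. \tag{2}
$$
*On each part, the subspace $E$, the law $\nu$ and the eigenvalues of $\Sigma(X)$ do not depend on $X$.*

The data may move and rotate the Gaussian factor, but cannot change its width continuously. A fourth parameter allows a different kind of family.

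**Proposition 5 (The threshold is sharp).** *For every $d\ge4$, there is a model with $\Delta_2=0$ whose posterior has a nonatomic law and never has a Gaussian factor on a nonzero subspace.*

The example is a rotating mixture of two Gaussians, built from three anticommuting symmetric matrices.

### 3.2 Concentrating posteriors

Now consider observations $X_n$ under a fixed prior with a Lebesgue density. Let $\widehat\theta_n=\mathbb E[\theta\mid X_n]$, let $r_n\to0$, and put
$$
\xi_n=(\theta-\widehat\theta_n)/r_n,\qquad \nu_n=\operatorname{Law}(\xi_n\mid X_n).
$$
Assume that $\|\xi_n\|^2$ is uniformly integrable. Probabilities refer to the joint law of the parameter and the observation.

The optimal loss $\mathcal L_0$ is $O(r_n)$, and misjudging the width of a posterior of scale $r_n$ by a fixed factor costs order $r_n$. Both facts follow from the scaling in Appendix A.1. We therefore call affinity *asymptotically free* when the gap satisfies $\Delta_{q,n}=o(r_n)$.

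**Theorem 6 (Affinity and the Bernstein–von Mises property).** *Under these conditions, the following are equivalent for every $d$.*

1. *$\Delta_{q,n}=o(r_n)$ for some fixed $q$.*
2. *There are matrices $\Sigma_n=\Sigma_n(X_n)$ with $W_2\{\nu_n,\mathcal N(0,\Sigma_n)\}\to0$ in probability, an integer $J$, and $R_n\to\infty$ with the following property. For each cube $c$ of the grid of side $R_nr_n$, the eigenvalues of $\Sigma_n$ take at most $J$ values on the event $\{\widehat\theta_n\in c\}$.*

*Statement 1 requires $q\ge d$. It holds with $q=d$ if $W_2\{\nu_n,\mathcal N(0,\Sigma(\theta))\}\to0$ in probability for some measurable function $\Sigma$.*

The last case covers regular models, where $\Sigma(\theta)$ is the inverse Fisher information. The covariance needs no summary coordinates, because the coefficient functions can read the location of the posterior from the state of the flow. The families of Proposition 5 disappear in this limit. Their means are confined to slabs, whereas the posterior mean must spread over the support of the prior.

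## 4 Examples

We use two elementary facts. Uniform integrability of $\|\xi_n\|^2$ holds whenever some estimator has fourth-moment risk $O(r_n^4)$, by Jensen's inequality. Theorem 6 also applies along subsequences.

### 4.1 Gaussian Conjugate Model

Let $x_i\sim\mathcal N(\beta,\sigma^2)$ independently, with the normal–inverse-$\chi^2$ prior on 25 degrees of freedom used by Zhai, Pachman, Shipley and Kim (2026). The posterior of $\beta$ is a Student law with a continuously distributed scale, so its fourth cumulant is continuously distributed. Theorem 2 gives $\Delta_{q,n}>0$ for all $q$ and $n$.

Take $r_n=n^{-1/2}$. The sample mean and variance have the required fourth-moment risk. For $\theta=(\beta,\sigma^2)$, the rescaled posterior converges to $\mathcal N\{0,\operatorname{diag}(\sigma^2,2\sigma^4)\}$. Hence two coordinates make affinity asymptotically free.

Suppose instead that the flow is run on $\theta=\beta$ alone. The rescaled posterior converges to $\mathcal N(0,\sigma^2)$. The points $\widehat\theta_n$ and $\beta$ share a cube with probability tending to one (Appendix C). Statement 2 would therefore place $\sigma^2$ within $o_P(1)$ of one of $J$ functions of $\beta$. This is impossible, since $\sigma^2$ has a density given $\beta$. Thus $\liminf\sqrt n\,\Delta_{q,n}>0$ for every $q$. Removing a nuisance parameter from the flow raises the required summary dimension from two to infinity.

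### 4.2 Brock–Hommes Model

In the second experiment of the same paper, the prior is uniform on a box. The likelihood is positive and jointly continuous, and the law of $x_1$ depends on $\theta$. Hence $x\mapsto\pi_x$ is a continuous, nonconstant map on $\mathbb R^n$, and the law of $\pi_X$ has infinite support. Corollary 3 gives $\Delta_{q,n}>0$ for all $q$ and $n$.

### 4.3 A Boundary Model

Let $x_i=\theta+e_i$, with independent standard exponential errors and a standard normal prior with density $\varphi$. The minimum $x_{(1)}$ is sufficient, and $r_n=1/n$. The posterior density of $v=n(x_{(1)}-\theta)$ is proportional to $e^{-v}\varphi(x_{(1)}-v/n)$ on $v>0$. Its limit is exponential, so $\liminf n\Delta_{q,n}>0$ for every $q$, although a scalar sufficient statistic exists.

## 5 Discussion

For flow matching, a zero approximation gap is an exceptional property of a model. Its asymptotic form is a Bernstein–von Mises property with a condition on the covariance spectrum. This supports small affine summaries in regular models, and identifies nonregular limits and marginalized scale parameters as obstacles.

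Our results concern the regression objective. A positive gap removes a hypothesis of the existing guarantees, but is not by itself a lower bound on the Wasserstein error of a trained sampler. We also do not list all exactly affine families for $d\ge4$, or determine how fast $\Delta_q$ decreases in $q$.

## Appendix A. Finite Rank and Linked Posteriors

Write $\Pi_2$ for the polynomials of degree at most two. Differentiation under the integral gives
$$
\partial_\lambda L+\tfrac12\operatorname{tr}\nabla^2L=0,\qquad
\partial_\lambda M+\tfrac12\nabla(\operatorname{div}M+\|M\|^2)=0. \tag{3}
$$
The function $M_\mu$ is real analytic, and is jointly continuous in $(\mu,\lambda,w)$.

### A.1 Proof of Lemma 1

Put $\rho=t/(1-t)$ and $Y=\theta_t/t=\theta+U/\rho$. Replace a velocity $v$ by the denoiser $\theta_t+(1-t)v$. Since $\theta-U=(\theta-\theta_t)/(1-t)$ and $d\rho=dt/(1-t)^2$, the loss becomes the squared denoising error integrated in $\rho$. After renaming coefficients, the denoiser is $a+B\{f(X)+S_0/\rho\}$, with $a$ and $B$ evaluated at $(\rho,Y)$. We claim that
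$$
\Delta_q=\inf_{f,a,B}\int_0^\infty\mathbb E\|a+Bf(X)-M_{\pi_X}(\rho^2,\rho^2Y)\|^2\,d\rho . \tag{4}
$$
By orthogonality, the excess loss is this integral plus $\int\rho^{-2}\mathbb E\|B\|_F^2\,d\rho$.

To remove the second term, start with a triple for which the integral is finite. On the set where $\rho<1/T$ or $\|B\|_F>T$, replace $(a,B)$ by $(Y\mathbf 1_{\rho>1},0)$, which has finite loss. As $T\to\infty$, this changes the integral by $o(1)$, by dominated convergence. The second term is now finite. Replacing $(f,B)$ by $(\kappa f,B/\kappa)$ sends it to zero as $\kappa\to\infty$. This proves (4).

A change of variables shows that replacing $\theta$ by $(\theta-z)/r$ divides both $\Delta_q$ and $\mathcal L_0$ by $r$. In particular, in Section 3.2, $\mathcal L_0\le r_n\int_0^\infty\min(\mathbb E\|\xi_n\|^2,d/u^2)\,du=O(r_n)$.

If the posteriors have rank at most $q$, take $f(X)$ to be the affine coordinates of $M_{\pi_X}$. These are determined by finitely many evaluations and are therefore measurable. Then (4) vanishes. The converse is the constant-sequence case of the next claim.

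**Claim A.1 (Limits of small gaps).** *Consider models with $\Delta_q\to0$ whose posterior laws $P_k$ converge weakly to $P$. Then $\operatorname{supp}P$ has rank at most $q$.*

*Proof.* Let $\mathcal H$ be the space of square-integrable $\mathbb R^d$-valued functions on the box $[1,2]\times[0,1]^d$. Put $D_\mu(\rho,y)=M_\mu(\rho^2,\rho^2y)$.

Suppose $\mu_0,\dots,\mu_{q+1}\in\operatorname{supp}P$ have affinely independent denoisers. By analyticity, the $D_{\mu_i}$ are affinely independent in $\mathcal H$. Hence, for some $\varepsilon>0$, no affine subspace of dimension at most $q$ passes within $2\varepsilon$ of all of them.

Choose open neighborhoods $O_i$ of $\mu_i$ on which $\|D_\mu-D_{\mu_i}\|_{\mathcal H}<\varepsilon$, and on which the density of $Y$ under $\mu$ is at least some $c>0$ throughout the box. For any $(a,B)$, the functions $a+Bs$ that belong to $\mathcal H$ form an affine subspace of dimension at most $q$, possibly empty. Thus (4) gives $\Delta_q\ge c\varepsilon^2\min_iP_k(O_i)$. The right side has a positive lower limit, a contradiction. ∎

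### A.2 Proofs of Theorem 2 and Corollary 3

We use two published results.

- Every positive solution of the first equation in (3) on $[\lambda_0,\infty)\times\mathbb R^d$ equals $L_m(\lambda-\lambda_0,w)$ for a finite measure $m$ (Widder, 1963; Lin and Zhang, 2019, Theorem 1.1).
- The common real zero set of polynomials of degree at most two in $k\ge1$ variables has at most $2\cdot3^{k-1}$ connected components (Milnor, 1964).

Choose $\mu_0,\dots,\mu_k$ in the family, with $k\le q$, whose denoisers form an affine basis. The case $k=0$ is trivial. For $s\in\mathbb R^k$, put
$$
\ell_s=\ell_{\mu_0}+\sum_{i=1}^ks_i(\ell_{\mu_i}-\ell_{\mu_0}),\qquad M_s=\nabla\ell_s .
$$
Let $\mathcal V$ be the set of $s$ for which $M_s$ solves the second equation in (3). Every member of the family corresponds to a point of $\mathcal V$. The set $\mathcal V$ is defined by equations of degree at most two in $s$, so it has at most $3^q$ components.

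For $s\in\mathcal V$, the expression $\partial_\lambda\ell_s+\frac12(\operatorname{div}M_s+\|M_s\|^2)$ depends only on $\lambda$. After multiplication by a positive function of $\lambda$, the function $e^{\ell_s}$ therefore solves the heat equation in (3).

Fix $\lambda>0$ and $e\in\mathbb R^d$. Widder's theorem with $\lambda_0=\lambda/2$ shows that $g_s(\zeta)=\exp\ell_s(\lambda,\zeta e)$ extends to an entire function with $|g_s(\zeta)|\le C_se^{C_s|\zeta|^2}$. On the real axis, and hence as meromorphic functions, $g_s'/g_s$ is an affine combination of $k+1$ fixed logarithmic derivatives, with coefficients affine in $s$.

Its residue at any given point is thus an affine function of $s$. That residue is also the order of the zero of $g_s$ there, which is an integer. It is consequently constant on each component of $\mathcal V$.

For $s$ and $s'$ in one component, $g_s$ and $g_{s'}$ have the same zeros and order at most two. By Hadamard's theorem, their ratio is the exponential of a polynomial of degree at most two. The smooth function $\ell_s(\lambda,\cdot)-\ell_{s'}(\lambda,\cdot)$ is then quadratic on every line through the origin, so it equals its second-order Taylor polynomial. Hence $M_s-M_{s'}$ is affine in $w$.

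For linked $\mu,\mu'\in\mathcal P_2$, write $L_{\mu'}=e^QL_\mu$ with $Q(\lambda,\cdot)\in\Pi_2$. This identity extends to complex $w$. As $\lambda\downarrow0$, the value, gradient and Hessian of $Q$ at $w=0$ tend to $0$, $h$ and $A$. Setting $w=iu$ gives (1).

For Corollary 3, bounded support makes $M_{\mu'}-M_\mu$ bounded. If the laws are linked, this difference is constant in $w$, so $A=0$. By (1), the laws are translates of each other. Since they have the same compact support, they coincide. ∎

## Appendix B. Exact Affinity in Low Dimension

### B.1 Proof of Theorem 4

For a law of the form (2), write $\Sigma=\sum_j\sigma_jP_j$, where the $P_j$ are spectral projections on $E$. Then
$$
M(\lambda,w)=M_\nu(\lambda,w_{E^\perp})+\sum_j\frac{P_jm+\sigma_jP_jw}{1+\lambda\sigma_j}. \tag{5}
$$
For fixed eigenvalues, this is affine in $(P_j,P_jm)_j$. A finite union of families of finite rank has finite rank, which proves sufficiency. The formula also has the following consequence, valid for every $d$.

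**Claim B.1 (Finitely many eigenvalues).** *In a family of rank at most $q$ consisting of laws (2) with common $E$ and $\nu$, the eigenvalues of $\Sigma$ take at most $(q+1)d+1$ values.*

*Proof.* The $E$-block of $\nabla M$ is $\Sigma(I+\lambda\Sigma)^{-1}$. This rational function of $\lambda$ has poles exactly at $-1/\sigma$ for the nonzero eigenvalues $\sigma$. It is an affine combination of the corresponding functions for at most $q+1$ fixed members, so its poles are among theirs. ∎

For necessity, fix a component $\mathcal V_0$ from Appendix A.2 that contains a member $\mu$ of the family. Write $\ell=\ell_\mu$ and $M=M_\mu$. By Claim B.1, it suffices to show that all members in $\mathcal V_0$ have the form (2) with common $E$ and $\nu$.

#### B.1.1 Two differential identities

For $s\in\mathcal V_0$, the difference $V_s=M_s-M$ equals $A_s(\lambda)w+b_s(\lambda)$, with $A_s$ symmetric. A dot denotes $\partial_\lambda$. Subtracting the two copies of (3) gives
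$$
\dot V_s+\nabla(V_s^\top M)+A_sV_s=0. \tag{6}
$$
Let $\mathcal S$ be the linear span of the $V_s$. By (6), every $V=Aw+b\in\mathcal S$ has $p_V:=V^\top M\in\Pi_2$ for each $\lambda$.

Put $\mathcal G=\partial_\lambda+\frac12\operatorname{tr}\nabla^2+M^\top\nabla$. This is the generator of stochastic localization (Eldan, 2013), and (3) says that $\mathcal GM=0$. Applying $\mathcal G$ to $V^\top M=p_V$ gives
$$
\operatorname{tr}(A\nabla^2\ell)+M^\top AM+(\dot V-\nabla p_V)^\top M\in\Pi_2. \tag{7}
$$

Fix $\lambda$, and define the space of *Gaussian directions* $G_\lambda=\{v:v^\top M\in\Pi_2\}$. For $v\in G_\lambda$, the matrix $\nabla^2\ell(w+\tau v)$ is affine in $\tau$ and positive semidefinite for all $\tau\in\mathbb R$. It is therefore constant in $\tau$, so $v^\top M$ is in fact affine in $w$.

Put $H=G_\lambda^\perp$, let $P_H$ be the orthogonal projection onto $H$, and let $\phi$ be the restriction of $\ell$ to $H$. Then $\ell(w)-\phi(P_Hw)\in\Pi_2$.

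Let $\mathfrak h$ be the vector space of affine fields $Z$ on $H$ with $Z^\top\nabla\phi\in\Pi_2$. Let $\mathfrak h_1$ be the space of their linear parts. By construction,
$$
\mathfrak h\text{ contains no nonzero constant field.} \tag{8}
$$

Differentiating $V^\top M=p_V$ along $v\in G_\lambda$ shows that $Av\in G_\lambda$. Being symmetric, $A$ also preserves $H$. For an affine field or a matrix, let a bar denote restriction to $H$ followed by $P_H$. The $G_\lambda$-component of $M$ is affine, so $\overline V\in\mathfrak h$, and (7) restricts to
$$
\operatorname{tr}(\overline A\nabla^2\phi)+\nabla\phi^\top\overline A\nabla\phi+\overline{(\dot V-\nabla p_V)}^{\,\top}\nabla\phi\in\Pi_2. \tag{9}
$$
Write $\mathfrak p=\{\overline A:V\in\mathcal S\}$. This is a subspace of $\mathfrak h_1$ consisting of symmetric matrices.

#### B.1.2 Restrictions on the non-Gaussian directions

**Claim B.2 (Spectral restrictions).**

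1. *The space $\mathfrak h_1$ contains no nonzero semidefinite symmetric matrix.*
2. *The largest and smallest eigenvalues of each $A\in\mathfrak p$ sum to zero.*
3. *Suppose $A\in\mathfrak p$ has simple extreme eigenvalues $\pm1$, with eigenvectors $e_\pm$. Then $e_+^\top Fe_-=0$ for every $F\in\mathfrak h_1$.*

*Proof.* Let $Z\in\mathfrak h$ have symmetric linear part $A$. Choose the origin of $H$ so that $Z=Az+b$ with $Ab=0$. Choose orthonormal coordinates in which $A=\operatorname{diag}(\alpha)$, and give the monomial $z^k$ the *weight* $k^\top\alpha$.

Integrating $Z^\top\nabla\phi\in\Pi_2$ along the flow of $Z$ gives $\phi(e^{\tau A}z+\tau b)-\phi(z)\in\Pi_2$. For $|k|\ge3$, it follows that
$$
e^{\tau k^\top\alpha}\,\partial^k\phi(\tau b)=\partial^k\phi(0)\qquad(\tau\in\mathbb R).
$$
The derivatives of $\ell$ grow at most polynomially in $w$. Indeed, they are cumulants of the law proportional to $e^{w^\top\theta-\lambda\|\theta\|^2/2}\mu(d\theta)$. Under this law, $\mathbb Ee^{\lambda\|\theta\|^2/8}\le Ce^{C\|w\|^2}$, and Jensen's inequality bounds each moment by a polynomial in $\|w\|$.

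Letting $\tau\to\pm\infty$ therefore gives $\partial^k\phi(0)=0$ whenever $k^\top\alpha\ne0$. Let $\phi^\circ$ be $\phi$ minus its second-order Taylor polynomial. Its Taylor series contains only monomials of weight zero and degree at least three. By analyticity and (8), $\phi^\circ$ depends on every coordinate.

For part 1, a monomial of weight zero cannot contain a coordinate in the range of a semidefinite $A$. Hence that range is zero.

For part 2, suppose otherwise. After changing sign, the eigenvalues lie in $(-\alpha_*,\alpha_*]$, where $\alpha_*>0$ is the largest. By (9), the positive function $\Phi=e^{\phi^\circ}$ satisfies
$$
\operatorname{tr}(A\nabla^2\Phi)+\widetilde Z^\top\nabla\Phi+p\Phi=0
$$
for an affine field $\widetilde Z$ and some $p\in\Pi_2$. The Taylor series of $\Phi$ has weight zero. Every operator $z_j\partial_i$ or $\partial_i$, and multiplication by every monomial of degree at most two, changes weight by more than $-2\alpha_*$.

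The terms of weight $-2\alpha_*$ thus give $\sum_{i:\alpha_i=\alpha_*}\partial_i^2\Phi=0$. A positive harmonic function on a Euclidean space is constant. Hence $\Phi$ does not depend on these coordinates, a contradiction.

For part 3, let $Fz+b'\in\mathfrak h$. The terms of weight $-2$ in $(Fz+b')^\top\nabla\phi^\circ\in\Pi_2$ sum to $(e_+^\top Fe_-)\,z_-\partial_+\phi^\circ$. This expression has no terms of degree below three, so it vanishes. Since $\partial_+\phi^\circ\not\equiv0$, its coefficient is zero. ∎

**Claim B.3 (Only Gaussian directions move).** *If $d\le3$, then $V_s(\lambda,w)\in G_\lambda$ for all $s\in\mathcal V_0$ and all $(\lambda,w)$.*

*Proof.* Fix $\lambda$, and define a linear map on $\mathcal S$ by $\Theta(V)=\overline{\dot A+\nabla^2p_V}$. By (6), $\Theta(V_s)=-\overline A_s^{\,2}$.

Suppose $\overline A=0$. Then $\overline V=0$ by (8), so the restriction of $V$ to $H$ is a constant vector in $G_\lambda$. Hence $p_V$ is affine on $H$, and (9) gives $\Theta(V)\in\mathfrak h_1$. Modulo $\mathfrak h_1$, the matrix $\Theta(V)$ is therefore a linear function $\Theta_0(\overline A)$ of $\overline A$ alone.

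Consequently, all $\overline A_s$ belong to the complex algebraic set
$$
\{A\in\mathfrak p_{\mathbb C}:A^2+\Theta_0(A)\equiv0\ \text{ modulo }(\mathfrak h_1)_{\mathbb C}\}.
$$
We show that this set is finite. An infinite complex algebraic set is unbounded. Normalizing an unbounded sequence would give a nonzero $A_\infty\in\mathfrak p_{\mathbb C}$ with $A_\infty^2\in(\mathfrak h_1)_{\mathbb C}$.

If $A_\infty$ is a complex multiple of a real matrix $A_1$, then $A_1^2\in\mathfrak h_1$. This contradicts part 1 of Claim B.2.

Otherwise, the real and imaginary parts of $A_\infty$ span a plane in $\mathfrak p$. This plane contains a nonzero traceless matrix $A_1$. By part 2 and $\dim H\le3$, we may scale $A_1$ to have eigenvalues $1,-1$ or $1,-1,0$, with eigenvectors $e_+,e_-$ and possibly $e_0$. Complete $A_1$ to a basis of the plane by $A_2$, and write $A_\infty=\zeta_1A_1+\zeta_2A_2$ with $\zeta_2\ne0$.

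Part 3 gives $(A_2)_{+-}=0$. When $\dim H=3$, it also gives
$$
0=(A_\infty^2)_{+-}=\zeta_2^2(A_2)_{+0}(A_2)_{0-}.
$$
In either dimension, $e_+$ or $e_-$ is thus an eigenvector of $A_2$. After changing the sign of $A_1$ if necessary and subtracting a multiple of $A_1$ from $A_2$, we may assume $A_2e_+=0$.

If $\dim H=2$, then $A_2$ is nonzero and semidefinite, contrary to part 1. If $\dim H=3$, part 2 shows that $A_2$ has eigenvalues $\pm\gamma\ne0$ on $e_+^\perp$. For large $\tau$, the extreme eigenvalues of $A_1+\tau A_2$ are its two eigenvalues on $e_+^\perp$. They sum to $-1$, contrary to part 2.

The continuous map $s\mapsto\overline A_s$ therefore takes finitely many values on the connected set $\mathcal V_0$. It vanishes at $\mu$, so it vanishes identically. By (8), $\overline V_s=0$. Since $A_s$ preserves $G_\lambda$, the claim follows. ∎

#### B.1.3 Splitting off the Gaussian factor

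It remains to deal with the dependence of $G_\lambda$ on $\lambda$. Put $C(\lambda)=\nabla^2\ell(\lambda,0)$. Let $\mathcal U$ be the space of smooth curves $v$ with $v(\lambda)\in G_\lambda$ for every $\lambda$.

For $v\in\mathcal U$, we have $v^\top M=(Cv)^\top w+c(\lambda)$. Applying $\mathcal G$ gives $(\dot v-Cv)^\top M=\{\partial_\lambda(Cv)\}^\top w+\dot c$. Hence
$$
\dot v-Cv\in\mathcal U,\qquad \partial_\lambda(Cv)=C(\dot v-Cv). \tag{10}
$$

Let $\mathcal U_0$ consist of the finite combinations, with smooth scalar coefficients, of the curves $V_s(\cdot,w)$. It contains the columns of each $A_s$, and $\mathcal U_0\subset\mathcal U$ by Claim B.3. Equation (6) now reads $\dot V_s+CV_s=-A_s(M+V_s)$. Therefore $\dot v+Cv\in\mathcal U_0$ for every $v\in\mathcal U_0$.

Put $\mathcal U_k=\mathcal U_0+C\mathcal U_0+\dots+C^k\mathcal U_0$. We prove by induction that
$$
\mathcal U_k\subset\mathcal U,\qquad \partial_\lambda(C^kv)+(k+1)C^{k+1}v\in\mathcal U_k\quad(v\in\mathcal U_0).
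$$
The case $k=0$ was just shown. Given the case $k$, we have
$$
\partial_\lambda(C^kv)-C^{k+1}v=-(k+2)C^{k+1}v+v',\qquad v'\in\mathcal U_k .
$$
The left side belongs to $\mathcal U$ by (10), so $C^{k+1}v\in\mathcal U$. The second identity in (10) gives $\partial_\lambda(C^{k+1}v)=-(k+2)C^{k+2}v+Cv'$. This is the case $k+1$.

Let $E$ be the span of the values at $\lambda=1$ of all curves in $\bigcup_k\mathcal U_k$. Then $E\subset G_1$, and $C(1)$ preserves $E$. Thus $\ell(1,w)$ is a function of $w_{E^\perp}$ plus a quadratic function of $w_E$. Every $V_s(1,\cdot)$ takes values in $E$, so passing to another member $\mu'$ in $\mathcal V_0$ changes only the quadratic term.

By uniqueness of Laplace transforms, $e^{-\|\theta\|^2/2}\mu'(d\theta)$ is proportional to the product of a fixed law on $E^\perp$ and a Gaussian law on $E$. Multiplication by $e^{\|\theta\|^2/2}$ preserves the product structure. The resulting factor on $E$ is a finite measure with a log-quadratic density on an affine subspace, and hence is Gaussian after normalization. This proves (2). ∎

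### B.2 Proof of Proposition 5

On $\mathbb R^4$, take the matrices with $2\times2$ blocks
$$
\Gamma_1=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad
\Gamma_2=\begin{pmatrix}0&I\\I&0\end{pmatrix},\quad
\Gamma_3=\begin{pmatrix}0&O\\-O&0\end{pmatrix},\quad
O=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$
They form a classical Clifford system: they are symmetric, square to $I$, and anticommute. Let $X=(x_1,x_2)$ be uniform on the unit circle, and put $K_\pm=x_1\Gamma_1+x_2\Gamma_2\pm\Gamma_3$. Define
$$
\pi_X=\tfrac12\mathcal N\{0,(2I+K_+)^{-1}\}+\tfrac12\mathcal N\{0,(2I+K_-)^{-1}\}.
$$
The matrices $K_\pm$ are traceless and satisfy $K_\pm^2=2I$. With $\kappa=(2+\lambda)^2-2$, the matrix $(2+\lambda)I+K_\pm$ has determinant $\kappa^2$ and inverse $\{(2+\lambda)I-K_\pm\}/\kappa$. Gaussian integration gives
$$
L_{\pi_X}=\frac2\kappa\exp\left\{\frac{(2+\lambda)\|w\|^2-w^\top(x_1\Gamma_1+x_2\Gamma_2)w}{2\kappa}\right\}\cosh\frac{w^\top\Gamma_3w}{2\kappa}.
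$$
Thus $M_{\pi_X}$ is affine and injective in $X$. Lemma 1 gives $\Delta_2=0$, and the law of $\pi_X$ is nonatomic.

A Gaussian factor would make $v^\top M_{\pi_X}$ affine in $w$ for some $v\ne0$. This is impossible, because $v^\top\Gamma_3w\,\tanh(w^\top\Gamma_3w/2\kappa)$ is not affine. For $d>4$, append independent coordinates that are uniform on $[0,1]$. Their denoisers are bounded and nonconstant, so they add no Gaussian direction. ∎

## Appendix C. Proof of Theorem 6

By the de la Vallée-Poussin criterion and Markov's inequality, uniform integrability makes the random laws $\nu_n$ tight in $\mathcal P_2$.

If $R_n\to\infty$ and $T$ is fixed, the points within $Tr_n$ of a hyperplane of the grid of side $R_nr_n$ have vanishing volume in every bounded set. They therefore have vanishing prior probability. Hence any random point within $O_P(r_n)$ of $\theta$ shares its cube with probability tending to one.

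### C.1 Stability and posterior means

Let $\mathcal C\subset\mathcal P_2$ be compact, let $g\ge0$ be continuous on $\mathcal C$, and let $\eta>0$.

**Claim C.1 (Stability).** *There is $\delta>0$ with the following property. For every model with posteriors in $\mathcal C$ and $\Delta_q+\mathbb Eg(\pi_X)<\delta$, some family $\mathcal A\subset\mathcal C\cap\{g=0\}$ of rank at most $q$ satisfies $\Pr\{W_2(\pi_X,\mathcal A)\ge\eta\}\le\eta$.*

*Proof.* Otherwise, take a sequence of counterexamples with $\delta\to0$ whose posterior laws converge weakly to some $P$. The set $\mathcal A=\operatorname{supp}P$ lies in $\{g=0\}$, and has rank at most $q$ by Claim A.1. The portmanteau theorem gives $\Pr\{W_2(\pi_X,\mathcal A)\ge\eta\}\to0$, a contradiction. ∎

Next, let $\mathcal K\subset\mathcal P_2$ be a compact set of centered, non-Gaussian laws. A *slab* of half-width $\omega$ is the set of points within distance $\omega$ of a hyperplane.

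**Claim C.2 (Non-Gaussian classes lie in slabs).** *There is $\omega<\infty$, depending only on $\mathcal K$, such that the means of any class of mutually linked translates of members of $\mathcal K$ lie in a slab of half-width $\omega$.*

*Proof.* Linkedness is preserved by a common translation, since the translate of $\mu$ by $z$ has denoiser $z+M_\mu(\lambda,w-\lambda z)$. We may therefore assume that one member $\mu$ of the class is centered.

Choose $\varepsilon>0$ so that $|\widehat\mu(u)|\ge1/2$ for all $\|u\|\le\varepsilon$ and all $\mu\in\mathcal K$. On this ball, put
$$
\psi_\mu(u)=\widehat\mu(u)^{-1}\int\theta\,e^{iu^\top\theta}\mu(d\theta).
$$
This function is uniformly bounded, and depends continuously on $\mu\in\mathcal K$ in the supremum norm. Let $\|\cdot\|_*$ be the quotient supremum norm modulo complex polynomials of degree at most two.

Let $\mu'$ be another member of the class, with mean $h$ and covariance difference $A$. As in (6), $(M_{\mu'}-M_\mu)^\top\nabla L_\mu=pL_\mu$ with $p\in\Pi_2$. This identity extends to complex $w$. Set $w=iu$, divide by $L_\mu$, and let $\lambda\downarrow0$. Convergence is uniform on the ball, so $\|(h+iAu)^\top\psi_\mu\|_*=0$. Covariances are bounded on $\mathcal K$, and hence
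$$
\|h^\top\psi_\mu\|_*\le C_{\mathcal K}.
$$

Consider the real-linear map $\Psi_\mu:v\mapsto v^\top\psi_\mu$ into the quotient space. If it vanished, $\widehat\mu$ would be the exponential of a polynomial near the origin. A characteristic function of this form is Gaussian, by Marcinkiewicz's theorem applied to each projection (Lukacs, 1970, Chapter 7). Thus $\Psi_\mu\ne0$, and compactness gives $\|\Psi_\mu\|\ge c_{\mathcal K}>0$.

By the Hahn–Banach theorem, some real functional of norm one composed with $\Psi_\mu$ equals $v\mapsto v_\mu^\top v$, with $\|v_\mu\|\ge c_{\mathcal K}$. Then $|v_\mu^\top h|\le C_{\mathcal K}$ for every member of the class. Take $\omega=C_{\mathcal K}/c_{\mathcal K}$. ∎

### C.2 Necessity

Assume $\Delta_{q,n}=o(r_n)$, and fix $\eta\in(0,1)$. Choose a compact set $\mathcal K_0$ of centered laws and $T<\infty$ such that $\Pr(\nu_n\notin\mathcal K_0)\le\eta$ and $\Pr(\|\xi_n\|>T)\le\eta$ for all $n$.

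Let $g(\mu)$ be the $W_2$ distance from $\mu$ to the closed set of Gaussian laws. It is 1-Lipschitz and translation invariant. Let $\omega$ be given by Claim C.2 for $\mathcal K=\mathcal K_0\cap\{g\ge\eta\}$.

**Localization.** Fix $R$, and use the grid of side $Rr_n$. For a cube $c$ with lower corner $z_c$, condition on the event $\Omega_c=\{\widehat\theta_n\in c,\ \nu_n\in\mathcal K_0\}$ and take $(\theta-z_c)/r_n$ as the parameter. The posteriors of this local model lie in the compact set $\mathcal C$ of translates of $\mathcal K_0$ by $[0,R]^d$. By (4) and scaling, the local gaps satisfy
$$
\sum_c\Pr(\Omega_c)\Delta_q^{(c)}\le\Delta_{q,n}/r_n\longrightarrow0 .
$$
Apply Markov's inequality over the cubes, and then Claim C.1 with the zero function. We obtain families $\mathcal A_{n,c}\subset\mathcal C$ of rank at most $q$, possibly empty, with the following property. With probability at least $1-2\eta-o(1)$, the local posterior is within $\eta$ of a member of $\mathcal A_{n,c}$, where $c$ is the cube containing $\widehat\theta_n$.

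**Asymptotic normality.** Suppose in addition that $g(\nu_n)\ge2\eta$. The nearby member is then a translate of a law in $\mathcal K$. By Theorem 2 and Claim C.2, its mean lies in one of at most $3^q$ slabs of half-width $\omega$, determined by $(n,c)$.

If also $\|\xi_n\|\le T$, then $(\theta-z_c)/r_n$ is within $T+1$ of these slabs. Moreover, either $\theta\in c$, or $\theta$ is within $Tr_n$ of a grid hyperplane. Thus $\theta$ lies in a deterministic set that fills at most a fraction $C_{d,q}(\omega+T+1)/R$ of every cube.

Replacing the prior density by its cube averages changes it by $o(1)$ in $L^1$, since $Rr_n\to0$. Therefore
$$
\limsup_n\Pr\{g(\nu_n)\ge2\eta\}\le3\eta+C_{d,q}(\omega+T+1)/R .
$$
Neither $\omega$ nor $T$ depends on $R$. Letting $R\to\infty$ and then $\eta\to0$ proves that $g(\nu_n)\to0$ in probability.

**The bound $q\ge d$.** The mean of $\mu$ is $\lim_{\lambda\downarrow0}M_\mu(\lambda,0)$. If $q<d$, the means of all members of $\mathcal A_{n,c}$ therefore lie in one hyperplane. The preceding volume argument then gives $1\le3\eta+C_{d,q}(T+1)/R$. This is false for small $\eta$ and large $R$.

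**The spectrum.** Since $g$ is bounded on $\mathcal C$, we now also have $\sum_c\mathbb E\{g(\nu_n)\mathbf 1_{\Omega_c}\}\to0$. Repeat the localization, applying Claim C.1 with this $g$. The families $\mathcal A_{n,c}$ then consist of Gaussian laws. By Claim B.1, their eigenvalues lie in sets $\Lambda_{n,c}$ of at most $J=(q+1)d+1$ points. For an empty family, take $\Lambda_{n,c}=\{0\}$.

Choose $\Sigma_n$ measurably to minimize $W_2\{\nu_n,\mathcal N(0,\Sigma)\}$ over the compact set of symmetric matrices with eigenvalues in $\Lambda_{n,c}$. Centering does not increase $W_2$. For fixed $\eta$ and $R$ and all large $n$, this minimum is thus at most $\eta$ with probability at least $1-3\eta$. Taking $(\eta,R)=(1/k_n,k_n)$, with $k_n\to\infty$ sufficiently slowly, proves statement 2. ∎

### C.3 Sufficiency

Put $u=r_n\rho$, so that $Y=\theta+r_nU/u$. Write $\overline Y=(Y-\widehat\theta_n)/r_n=\xi_n+U/u$. We define a matrix $\widetilde\Sigma$ in each of the two cases of the theorem.

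Under statement 2, write $\Sigma_n=\sum_{j\le J}\sigma_{n,j}(\widehat\theta_n)P_j$. Here the functions $\sigma_{n,j}\ge0$ are constant on cubes, and the $P_j=P_j(X_n)$ are orthogonal projections summing to $I$. Take
$$
f(X_n)=(P_j,P_j\widehat\theta_n)_{j\le J},\qquad \widetilde\Sigma=\sum_j\sigma_{n,j}(Y)P_j .
$$
For fixed $u$, the points $Y$ and $\widehat\theta_n$ share a cube with probability tending to one. On that event, $\widetilde\Sigma=\Sigma_n$.

In the last case of the theorem, take $f(X_n)=\widehat\theta_n$ and $\widetilde\Sigma=\Sigma(Y)$. The prior has a density, so Lusin's theorem gives $\Sigma(Y)-\Sigma(\theta)\to0$ in probability for fixed $u$.

In both cases, $W_2\{\nu_n,\mathcal N(0,\widetilde\Sigma)\}\to0$ in probability for fixed $u$. Fix $T>1$, and use the denoiser $\widehat\theta_n+K(Y-\widehat\theta_n)$, where
$$
K=\begin{cases}0,&u<1/T,\\ u^2\widetilde\Sigma(I+u^2\widetilde\Sigma)^{-1},&1/T\le u\le T,\\ I,&u>T.\end{cases}
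$$
This denoiser is affine in $f(X_n)$, with coefficients depending only on $(\rho,Y)$. By (4),
$$
\frac{\Delta_{q,n}}{r_n}\le\int_0^\infty\mathbb E\|K\overline Y-M_{\nu_n}(u^2,u^2\overline Y)\|^2\,du,
$$
where $M_{\nu_n}(u^2,u^2\overline Y)=\mathbb E[\xi_n\mid X_n,Y]$. Jensen's inequality bounds the integrand by $\mathbb E\|\xi_n\|^2$ for $u<1/T$, and by $d/u^2$ for $u>T$.

In the middle range, $K\overline Y$ is the denoiser of $\mathcal N(0,\widetilde\Sigma)$, by (5). Tightness of $(\nu_n,\overline Y)$ and joint continuity of $M$ show that the difference inside the norm tends to zero in probability. Its square is uniformly integrable, uniformly over this range of $u$, because
$$
\|K\overline Y\|\le\|\xi_n\|+T\|U\|,\qquad \|\mathbb E[\xi_n\mid X_n,Y]\|^2\le\mathbb E[\|\xi_n\|^2\mid X_n,Y].
$$
The middle integral therefore tends to zero by dominated convergence. We conclude that
$$
\limsup_n\frac{\Delta_{q,n}}{r_n}\le\frac{\sup_n\mathbb E\|\xi_n\|^2+d}{T}.
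$$
Letting $T\to\infty$ completes the proof. ∎
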